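\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}

\title{From Deep to Shallow at a Price:\\ Almost Every Deep Network Needs All of Its Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expanding the activation functions of a deep network turns it into a flat model, linear in a fixed family of monomials. We show that the weights of this model remember the depth of the network, and use this to prove a superpolynomial depth hierarchy whose hard functions are typical networks. Take a fully connected network with $d\ge2$ hidden layers, width and input dimension $n$, Gaussian weights at the usual scale, and any non-affine Lipschitz activation. For every $C$ there is an $\epsilon>0$ such that, with probability tending to one, no network with $d-1$ hidden layers and $n^C$ units approximates it to within $\epsilon$ on Gaussian inputs. The shallower network may have skip connections, subexponentially large weights and any of the usual smooth activations. Its pre-activations must fluctuate by at most a small power of $n$. For ReLU and tanh targets the size needed is at least $n^{(\log 1/\epsilon)^{\Omega(1)}}$. Finally, for smooth targets, we drop the condition on pre-activations and prove the same size bound at an inverse polynomial accuracy depending on $C$.
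\end{abstract}

\section{Introduction}

Several results suggest that an ordinary deep network is a shallow model in disguise. Shilton, Gupta, Rana and Venkatesh \cite{SGRV} push the weights of a network through the Taylor series of its activations, and arrive at an equivalent indefinite kernel machine. Deep and shallow ReLU networks have essentially the same function space in the kernel regime \cite{BB}, and a random deep network is close to a polynomial of bounded degree \cite{DSV}. On the other side, the functions known to separate adjacent depths are built for that purpose. Beyond two hidden layers, an unrestricted separation for well-behaved functions and inputs would settle open problems about threshold circuits \cite{VS}.

This leaves a basic question about going from deep to shallow: can a \emph{typical} network give up a layer in return for a polynomial increase in size? In this paper we show that it cannot, at any fixed depth, unless the shallower network uses very sharp nonlinearities or enormous weights. Our target is the standard randomly initialised network of width $n$, with standard Gaussian inputs. For each polynomial size budget, all smooth networks with one layer fewer and moderate pre-activations stay a constant distance from the target (theorem \ref{th:main}). No matrix norm needs to be small. If spectral norms are small, as under strong weight decay, then no width is enough (corollary \ref{cor:width}). If pre-activations are unrestricted, the size bound still holds at an inverse polynomial accuracy (theorem \ref{th:free}).

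The starting point is the observation in \cite{SGRV} that a network realises only a special subset of the possible flat weights. We identify a property of that subset which depends on depth. Suitable blocks of the flat weights of a network with $d-1$ hidden layers are matrices of low rank. By contrast, a random network with $d$ hidden layers is correlated with a polynomial whose corresponding blocks have well-spread singular values. Gaussian integration by parts turns this difference into a lower bound on the approximation error, provided that the flat weights of the shallower network are not too large on average. We show by analytic continuation that control of the pre-activations is enough for this.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. The input $x$ is standard Gaussian in $\R^n$, $Z$ is a standard Gaussian scalar, and $\|f\|_p=(\E_x|f(x)|^p)^{1/p}$. The monic Hermite polynomials are $\mathrm{He}_q$. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm. The spectral and Schatten norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{S_p}$. Asymptotic statements refer to $n\to\infty$. Implied constants depend only on the target activation $\sigma$, the depth $d$ and the size exponent $C$. \emph{With high probability} means with probability tending to one over the weights of the target.

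\section{Related Work}

Exponential separations between one and two hidden layers are due to Eldan and Shamir \cite{ES} and Daniely \cite{Dan}; see \cite{SES} for Lipschitz targets and \cite{BGO} for Gaussian inputs. Telgarsky \cite{Tel} separates depths that are far apart. Ren, Wang and Lee \cite{RWL} separate constant from logarithmic depth for smooth activations. Vardi and Shamir \cite{VS} show that, for ReLU networks and regular input distributions such as the Gaussian, separating three or more hidden layers from a larger constant depth at a fixed inverse polynomial accuracy implies new threshold circuit lower bounds.

The closest result to ours is Safran's hierarchy \cite{Saf}, which separates adjacent depths of ReLU networks. Its size bound is exponential, and so stronger than ours, but it uses a special construction outside the regularity assumptions of \cite{VS}. Our targets are random and $O(1)$-Lipschitz, and our inputs are Gaussian. Earlier lower bounds for random or generic deep models \cite{ABGM,Poo,CSS} concern single-layer competitors or tensor decompositions of a prescribed format. We know of no earlier superpolynomial separation between all adjacent depths for random networks.

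Our algebraic tool is the partial derivative method of Nisan and Wigderson \cite{NW}, in the lopsided form with which Limaye, Srinivasan and Tavenas \cite{LST} proved lower bounds and a depth hierarchy for algebraic circuits. Lemmas \ref{lem:charge} and \ref{lem:rank} adapt their argument, with dimensions chosen in the spirit of Bhargav, Dutta and Saxena \cite{BDS}. Those papers treat exact computation of particular polynomials. The new steps here are the passage to random networks and to constant error. Rolnick and Tegmark \cite{RT} used Taylor coefficients for lower bounds against one hidden layer. We also use the layerwise conditioning behind Gaussian process limits \cite{Lee,Mat}, and a tensor estimate similar to one in \cite{VSS}. All of these ingredients are proved below in the form we need.

\section{Preliminaries I: Deep Networks}

A \emph{network} of depth $h$ and size $s$ has $s$ units arranged in hidden layers $1,\ldots,h$. Unit $j$ outputs $\sigma_j(z_j)$, where the pre-activation $z_j$ is an affine function of the input and of the outputs of all earlier layers. The network computes $f=z_0$, an affine function of the input and of all unit outputs. Thus depth counts hidden layers, skip connections are allowed, and every unit may have its own activation. The linear coefficients are the \emph{weights}. Biases are never restricted.

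\begin{definition}
An activation is \emph{regular} if it is real on $\R$ and extends holomorphically to $|\im\zeta|<1$, with derivative bounded by $1$ there. A network on $\R^n$ is \emph{$p$-tame} if its activations are regular, its weights are at most $\exp(n^{1/p})$ in magnitude, and
\[
 \|z_j-\E z_j\|_p\le n^{1/p}\qquad(j=0,1,\ldots,s).
\]
\end{definition}

Note that:
\begin{enumerate}
\item After constant rescalings of argument and value, which the weights absorb, the tanh, logistic, erf, softplus, GELU, SiLU and sine activations are regular. ReLU is not.
\item By Gaussian concentration, $\|z-\E z\|_p\le O(\sqrt p)L$ for $L$-Lipschitz $z$. So a layered network of fixed depth with regular activations and spectral norms $n^{o(1)}$ is $p$-tame for every fixed $p$ and large $n$.
\item Tameness is much weaker than a norm bound, as it permits very large weights whose contributions cancel.
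\end{enumerate}

Fix $d\ge2$ and a Lipschitz function $\sigma:\R\to\R$ that is not affine. The \emph{random target} is
\begin{equation}\label{eq:target}
 F(x)=W_{d+1}\,\sigma(W_d\,\sigma(\cdots\sigma(W_1x))),
\end{equation}
where $W_1,\ldots,W_d\in\R^{n\times n}$ and $W_{d+1}\in\R^{1\times n}$ have independent $N(0,1/n)$ entries. With high probability $\|W_\ell\|_{\rm op}\le3$ for every $\ell$. In particular, $F$ is itself tame if $\sigma$ is regular. Put
\[
 \tau_1=1,\qquad \tau_{\ell+1}=\big(\E\,\sigma(\tau_\ell Z)^2\big)^{1/2}>0,\qquad
 b_q(\tau)=\E[\sigma(\tau Z)\,\mathrm{He}_q(Z)].
\]
Since $\sigma$ is not a polynomial, for each $\tau>0$ there are infinitely many $q$ with $b_q(\tau)\ne0$.

We fix an integer $C\ge1$ and choose the remaining constants in the following order:
\begin{equation}\label{eq:const}
\begin{gathered}
 \Lambda=2Cd+20,\qquad a=(17\Lambda)^{2^d},\qquad
 q_\ell\ge a\ \text{ with }\ b_{q_\ell}(\tau_\ell)\ne0\quad(\ell\in[d]),\\
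 k=q_1\cdots q_d,\qquad \kappa=2^dk,\qquad p=(C+3)\kappa.
\end{gathered}
\end{equation}
None of them depends on $n$.

\section{Preliminaries II: Relative Rank}

Consider the rooted tree with levels $0,\ldots,d$ in which each node at level $\ell\ge1$ has $q_\ell$ children. Its leaves, at level $0$, are identified with $[k]$. We write $\mu\prec\nu$ if $\mu$ is a child of $\nu$. Given real \emph{charges} $w_1,\ldots,w_k$, put $w(S)=\sum_{i\in S}w_i$, and let $w(\nu)$ be the total charge of the leaves under $\nu$. The next lemma gives charges that this tree cancels gradually, but that cannot be cancelled gradually in fewer levels (proof in supplementary).

\begin{lemma}\label{lem:charge}
There are charges with $|w_i|\le\frac14$, and families $\cH_0,\ldots,\cH_{d-1}$ of subsets of $[k]$, such that:
\begin{enumerate}
\item[(a)] $w([k])=0$, and $\sum_{\mu\prec\nu}|w(\mu)|\le\frac12$ at every internal node $\nu$;
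\item[(b)] $[k]\in\cH_{d-1}$, and every set in any $\cH_\ell$ has at least two elements;
\item[(c)] if $\ell\ge1$, $S\in\cH_\ell$ and $\pi$ is a partition of $S$, then either some block of $\pi$ is in $\cH_{\ell-1}$, or $\sum_{B\in\pi}|w(B)|\ge\Lambda$.
\end{enumerate}
\end{lemma}

Let $N=\lfloor n/k\rfloor$. Give each node $\nu$ a set $I_\nu\subset[n]$ of size $N$, with disjoint sets for different nodes of the same level. At level $0$ these are sets of input coordinates. At level $\ell\ge1$ they are sets of units in layer $\ell$ of the target. For each leaf $i$, partition $I_i$ into \emph{cells} with sizes in $[n^{|w_i|},4n^{|w_i|}]$, which is possible for large $n$. A \emph{box} is a product $J=J_1\times\cdots\times J_k$ of cells.

Fix a box. We view a tensor $T$ indexed by $\prod_{i\in S}J_i$ as a matrix, with rows indexed by the factors having $w_i\ge0$ and columns by the others. Its dimensions $r_S,c_S$ satisfy
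\begin{equation}\label{eq:aspect}
 4^{-|S|}n^{w(S)}\le r_S/c_S\le4^{|S|}n^{w(S)}.
\end{equation}
Following \cite{LST}, its \emph{relative rank} is $\rho(T)=\rank(T)/\sqrt{r_Sc_S}$. This is subadditive. It is multiplicative under tensor products over disjoint sets of leaves, since these are Kronecker products up to reordering. Also, by (\ref{eq:aspect}),
\begin{equation}\label{eq:trivial}
 \rho(T)\le\min\{1,\;2^{|S|}n^{-|w(S)|/2}\}.
\end{equation}

\section{Flat Weights Remember Depth}

For smooth $g$ and nonempty $S\subseteq[k]$, define the tensor
\[
 D_Sg(x)=\Big[\Big(\prod_{i\in S}\partial_{j_i}\Big)g(x)\Big]_{(j_i)\in\prod_{i\in S}I_i},\qquad D=D_{[k]}.
\]
Its entries are the flat weights, in the expansion about $x$, of the monomials having one variable in each $I_i$, $i\in S$. On these weights the push-forward of \cite{SGRV} is the chain rule
\begin{equation}\label{eq:push}
 D_S\,\sigma_j(z)=\sum_{\pi}\sigma_j^{(|\pi|)}(z)\bigotimes_{B\in\pi}D_Bz,
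\end{equation}
where $\pi$ ranges over the at most $k^k$ partitions of $S$. We write $T_J$ for the restriction of a tensor $T$ to a box $J$.

\subsection{Networks with One Layer Fewer}

\begin{lemma}\label{lem:rank}
Let $f$ be a network of depth $d-1$ and size $s$, with smooth activations and arbitrary weights. For every $x$ and every box $J$,
\[
 \rho(Df(x)_J)\le2^k(k^ks)^{d-1}n^{-\Lambda/2}.
\]
\end{lemma}
\begin{proof}
Restrict all tensors to $J$. We show that $\rho(D_Sz)\le2^k(k^ks)^\ell n^{-\Lambda/2}$ whenever $S\in\cH_\ell$ and $z$ is affine in the input and the outputs of layers at most $\ell$. As $|S|\ge2$, the part of $z$ that is affine in the input contributes nothing. This settles $\ell=0$.

For $\ell\ge1$, (\ref{eq:push}) writes $D_Sz$ as a linear combination of at most $k^ks$ tensors $\bigotimes_{B\in\pi}D_Bz'$, where $z'$ involves only layers at most $\ell-1$. If a block of $\pi$ is in $\cH_{\ell-1}$, use the inductive bound for that block and $\rho\le1$ for the others. Otherwise lemma \ref{lem:charge}(c) and (\ref{eq:trivial}) bound the relative rank of the product by $2^kn^{-\Lambda/2}$. Subadditivity completes the induction, and $[k]\in\cH_{d-1}$.
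\end{proof}

\subsection{A Witness Inside the Random Target}

We now build a polynomial from the weights of the target. For a node $\nu$ at level $\ell$ and $j\in I_\nu$, define recursively
\begin{equation}\label{eq:witness}
 \psi_{\nu,j}=\begin{cases}x_j,&\ell=0,\\ \prod_{\mu\prec\nu}u_{\mu,j},&\ell\ge1,\end{cases}
 \qquad\quad u_{\nu,i}=\sum_{j\in I_\nu}(W_{\ell+1})_{ij}\,\psi_{\nu,j},
\end{equation}
where $i$ ranges over the rows of $W_{\ell+1}$. The \emph{witness} is $P=u_{\mathrm{root},1}$. Each of its monomials has exactly one variable from each leaf set. Let $\bP=DP$ be its coefficient tensor, so that $\|\bP\|=\|P\|_2$. For smooth $g$ with derivatives of polynomial growth, Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
 \E_x[gP]=\E_x\langle Dg(x),\bP\rangle.
\end{equation}

The witness accounts for a fixed fraction of the target, and its singular values are well spread on a typical box (proofs in supplementary).

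\begin{lemma}\label{lem:corr}
Let $\alpha_0=\beta_0=1/k$ and
\[
 \alpha_\ell=k^{-1}\,b_{q_\ell}(\tau_\ell)\,(\alpha_{\ell-1}/\tau_\ell)^{q_\ell},\qquad
 \beta_\ell=k^{-1}\beta_{\ell-1}^{q_\ell}.
\]
Then $\E_x[FP]\to\alpha_d\ne0$ and $\|P\|_2^2\to\beta_d\in(0,1)$ in probability.
\end{lemma}

\begin{lemma}\label{lem:spread}
With high probability, $\sum_J|J|^{1/4}\|\bP_J\|_{S_4}^2\le n$, where the sum is over all boxes.
\end{lemma}

It follows that the witness is almost orthogonal to the flat weights of all shallower networks at once.

\begin{theorem}\label{th:orth}
With high probability the following holds. For every network $f$ of depth $d-1$ and size at most $n^C$, with smooth activations and arbitrary weights, and every $x$,
\[
 |\langle Df(x),\bP\rangle|\le O(n^{-2})\,\|Df(x)\|.
\]
\end{theorem}
\begin{proof}
Let $T=Df(x)$. Lemma \ref{lem:rank} and (\ref{eq:const}) give $\rank T_J=O(n^{-10})|J|^{1/2}$. By H\"older's inequality for Schatten norms,
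\[
 |\langle T_J,\bP_J\rangle|\le\|T_J\|_{S_{4/3}}\|\bP_J\|_{S_4}\le(\rank T_J)^{1/4}\|T_J\|\,\|\bP_J\|_{S_4}.
\]
The boxes partition the index set. Summing over them and using Cauchy--Schwarz and lemma \ref{lem:spread} gives $O(n^{-5/2})\,n^{1/2}\|T\|$.
\end{proof}

\subsection{The Size of the Flat Weights}

It remains to bound $\|Df(x)\|$. A term-by-term estimate from (\ref{eq:push}) is polynomial in the weights, which is far too large. For a tame network the weights enter only through their logarithm (proof in supplementary).

\begin{lemma}\label{lem:tame}
Every $p$-tame network $f$ of depth $d-1$ and size at most $n^C$ satisfies $\E_x\|Df(x)\|=O(n)$.
\end{lemma}

\section{Depth, Width and Accuracy}

\subsection{Separation at Constant Accuracy}

\begin{theorem}[Main theorem]\label{th:main}
Let $\sigma$ be Lipschitz and not affine, and let $d\ge2$ and $C\ge1$ be integers. There are $\epsilon>0$ and $p<\infty$ such that, with high probability, the random target (\ref{eq:target}) satisfies
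\[
 \|f-F\|_2\ge\epsilon
\]
for every $p$-tame network $f$ of depth $d-1$ and size at most $n^C$. If $\sigma$ is ReLU or tanh, one may take $\epsilon=\exp(-(2C)^K)$, where $K$ depends only on $d$.
\end{theorem}
\begin{proof}
Regular activations have bounded derivatives of every positive order on $\R$, so (\ref{eq:parts}) applies to $f$. By theorem \ref{th:orth} and lemma \ref{lem:tame}, with high probability and uniformly in $f$,
\begin{equation}\label{eq:nocorr}
 |\E_x[fP]|\le O(n^{-2})\,\E_x\|Df(x)\|=O(1/n).
\end{equation}
By lemma \ref{lem:corr}, with high probability $\|P\|_2\le1$ and $|\E_x[FP]|\ge\frac34|\alpha_d|$. Hence $\|f-F\|_2\ge|\E_x[(F-f)P]|\ge|\alpha_d|/2$ for large $n$.

For ReLU and even $q\ge2$, integrating by parts twice gives $|b_q(\tau)|=\tau(q-3)!!/\sqrt{2\pi}$. For tanh and odd $q$, the identity $\tanh\xi=\int_0^\infty\sin(\omega\xi)/\sinh(\pi\omega/2)\,d\omega$ gives
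\[
 |b_q(\tau)|=\int_0^\infty\frac{(\omega\tau)^qe^{-\omega^2\tau^2/2}}{\sinh(\pi\omega/2)}\,d\omega.
\]
Both are bounded below independently of $q$; in the integral, keep only $1\le\omega\tau\le2$. So we may take $q_\ell\in\{a,a+1\}$, and the recursion for $\alpha_\ell$ gives $\log(2/|\alpha_d|)\le K'k\log k$, with $K'$ depending only on $d$. Finally $k\le(a+1)^d$ is polynomial in $C$.
\end{proof}

Consequently no family of depth $d-1$ and polynomial size that is eventually $p$-tame for each $p$ can approximate the target with error tending to zero, however slowly. For ReLU and tanh targets, a small fixed error $\epsilon$ requires size at least $n^{(\log1/\epsilon)^{\gamma}}$ for some $\gamma=\gamma(d)>0$.

The dependence of $\epsilon$ on $C$ cannot be removed. As $F$ is $O(1)$-Lipschitz, its Hermite expansion truncated at degree $O(\epsilon^{-2})$ has error $\epsilon$, and one hidden layer of size $n^{O(\epsilon^{-2})}$ can imitate this polynomial. If we are free to choose the target, however, the shallower network does asymptotically no better than the zero function (proof in supplementary).

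\begin{corollary}\label{cor:zero}
Let $\sigma$ be regular and not affine, $d\ge2$ and $C\ge1$. There are $p<\infty$ and, for large $n$, a $p$-tame network $G$ with activation $\sigma$, depth $d$, size $O(n)$ and $\|G\|_2=1+o(1)$, such that $\|f-G\|_2\ge1-o(1)$ uniformly over $p$-tame networks $f$ of depth $d-1$ and size at most $n^C$.
\end{corollary}

\subsection{Norm-Bounded Networks of Any Width}

Under a norm constraint, such as the weight decay constraint of \cite{SGRV}, the limit on size can be dropped (proof in supplementary).

\begin{corollary}\label{cor:width}
For $\sigma$ and $d$ as in theorem \ref{th:main} there are $\epsilon,\delta>0$ such that the following holds with high probability. Every network $f$ of depth $d-1$ without skip connections, with regular activations, any widths, and weight matrices of spectral norm at most $n^\delta$, has $\|f-F\|_2\ge\epsilon$.
\end{corollary}

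\subsection{Unrestricted Pre-activations}

Without tameness a network can simulate threshold gates. Theorem \ref{th:orth} still gives a lower bound, at a finer accuracy (proof in supplementary).

\begin{theorem}\label{th:free}
Let $\sigma$ be smooth and not affine, with bounded derivatives of every positive order. For all $d\ge2$ and $C\ge1$ there is $C'$ such that, with high probability, $\|f-F\|_2\ge n^{-C'}$ for every network $f$ of depth $d-1$ and size at most $n^C$ of either of the following kinds:
\begin{enumerate}
\item[(i)] each activation is piecewise polynomial, with at most $n^C$ pieces and degree at most $n^C$, and the weights are arbitrary;
\item[(ii)] each activation is tanh, logistic, erf, softplus, GELU or SiLU, and the weights are at most $\exp(n^C)$ in magnitude.
\end{enumerate}
\end{theorem}

In particular, a random tanh network cannot be approximated to every accuracy $\epsilon$ by tanh networks with one layer fewer whose size and logarithmic weight magnitude are polynomial in $n$ and $\log(1/\epsilon)$. For $d\ge4$, making $C'$ independent of $C$ in (i) would give new threshold circuit lower bounds, by \cite{VS}.

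\section{Conclusions}

Flattening a network changes its form, but the ranks of its flat weights still record how many layers it had. We have used this to show that almost every network of a given depth is out of reach of tame polynomial-size networks with one layer fewer. Two limitations remain. Our size bounds are superpolynomial rather than exponential, which is unavoidable for these targets at slowly vanishing error. Also, although the target may use ReLU, the constant-error theorem requires the approximating network to be smooth. It would be interesting to find a natural counterpart of tameness for ReLU networks, and to determine the best exponent $\gamma(d)$.

\appendix
\section{Supplementary: Details of Proofs}

\subsection{Relative Rank}

\begin{proof}[Proof of lemma \ref{lem:charge}]
For a pair of non-negative integers $v=(v',v'')$, write $|v|=v'+v''$ and, if $v\ne0$, $\vartheta(v)=v'/|v|$. Define
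\[
 v_{-1}=(1,0),\qquad v_0=(0,1),\qquad v_j=a_jv_{j-1}+v_{j-2}\quad(j\in[d]),\qquad m_j=|v_j|,
\]
with $a_1=1$ and $a_j=16\Lambda m_{j-2}$ for $j\ge2$. Then $m_j\le17\Lambda m_{j-1}^2$, so $a_j+1\le m_j\le a$ for $j\in[d]$.

Write $\vartheta_j=\vartheta(v_j)$. The determinants $\det(v_j,v_{j-1})$ alternate between $1$ and $-1$. So the differences $\vartheta_j-\vartheta_{j-1}=\pm1/(m_{j-1}m_j)$ alternate in sign, and each has at most half the magnitude of the one before. Therefore
\begin{equation}\label{eq:cf}
 \frac1{2m_{\ell-1}m_\ell}\le|\vartheta_{\ell-1}-\vartheta_d|\le\frac1{m_{\ell-1}m_\ell}\qquad(\ell\in[d]).
\end{equation}
Define the linear functional $w(v)=\frac14(v'-\vartheta_d|v|)$. Then $w(v_d)=0$, $|w(v_{-1})|\le\frac14$, and $|w(v_{j-1})|\le1/(4m_j)$ for $j\in[d]$.

Label the nodes from the top down, starting with $v_d$ at the root. A node at level $\ell\ge1$ with label $v_\ell$ gives $v_{\ell-1}$ to $a_\ell$ children, $v_{\ell-2}$ to one child, and $0$ to the rest. Any other internal node passes its label to one child and gives $0$ to the rest. Labels at level $\ell$ lie in $\{0,v_{-1},\ldots,v_\ell\}$, and the label of an internal node is the sum of its children's labels. Let $w_i$ be the value of $w$ on the label of leaf $i$. At a node of the first kind,
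\[
 \sum_{\mu\prec\nu}|w(\mu)|\le\frac{a_\ell}{4m_\ell}+\frac14\le\frac12,
\]
and at any other node the sum is at most $\frac14$. This proves (a).

Let $v(S)$ be the sum of the labels of the leaves in $S$, and put $\cH_\ell=\{S:|v(S)|>m_{\ell+1}/2\}$. Part (b) follows from $v([k])=v_d$, $|v(S)|\le|S|$ and $m_1=2$.

For (c), suppose $0<|v|\le m_\ell/2$. Either $\vartheta(v)=\vartheta_{\ell-1}$, or
\[
 |\vartheta(v)-\vartheta_{\ell-1}|\ge\frac1{|v|m_{\ell-1}}\ge\frac2{m_{\ell-1}m_\ell}.
\]
In both cases (\ref{eq:cf}) gives $|w(v)|\ge|v|/(8m_{\ell-1}m_\ell)$, and this also holds for $v=0$. So if $S\in\cH_\ell$ and no block of $\pi$ is in $\cH_{\ell-1}$, then
\[
 \sum_{B\in\pi}|w(B)|\ge\frac{|v(S)|}{8m_{\ell-1}m_\ell}\ge\frac{m_{\ell+1}}{16m_{\ell-1}m_\ell}\ge\frac{a_{\ell+1}}{16m_{\ell-1}}=\Lambda.\qedhere
\]
\end{proof}

\subsection{The Witness}

\begin{proof}[Proof of lemma \ref{lem:corr}]
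Let $(z,u_1,\ldots,u_q)$ be a centred Gaussian vector with $\Var z=\tau^2>0$ and with $u_1,\ldots,u_q$ independent. Then
\begin{equation}\label{eq:hermite}
 \E\Big[\sigma(z)\prod_iu_i\Big]=b_q(\tau)\prod_i\frac{\Cov(z,u_i)}\tau.
\end{equation}
Indeed, with $X=\sum_it_iu_i$, $Z=z/\tau$ and $\zeta=\Cov(X,Z)$, we have $\E[e^{X-\Var X/2}\mid Z]=e^{\zeta Z-\zeta^2/2}$. Comparing coefficients of $t_1\cdots t_q$ gives $\E[\prod_iu_i\mid Z]=\mathrm{He}_q(Z)\prod_i\Cov(Z,u_i)$.

Let $x'$ be an independent copy of $x$, and let primes denote evaluation at $x'$. Put $h^0=x$, $z^\ell=W_\ell h^{\ell-1}$ and $h^\ell=\sigma(z^\ell)$. Define $\hat\tau_{\ell+1}=\|h^\ell\|/\sqrt n$ and, for $\nu$ at level $\ell$,
\[
 (A_\nu,\,B_\nu,\,A^\times_\nu,\,B^\times_\nu)=\frac1n\sum_{j\in I_\nu}
 \big(h^\ell_j\psi_{\nu,j},\ \psi_{\nu,j}^2,\ h^\ell_j\psi'_{\nu,j},\ \psi_{\nu,j}\psi'_{\nu,j}\big).
\]
We claim that $(\hat\tau^2_{\ell+1},A_\nu,B_\nu,A_\nu^\times,B_\nu^\times)\to(\tau_{\ell+1}^2,\alpha_\ell,\beta_\ell,0,0)$ in probability, jointly over inputs and weights. For $\ell=0$ this is the law of large numbers.

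For $\ell\ge1$, condition on $x,x',W_1,\ldots,W_{\ell-1}$. The vectors $(z^\ell_j,(u_{\mu,j},u'_{\mu,j})_{\mu\prec\nu})$, $j\in[n]$, are then independent copies of a centred Gaussian vector with
\[
\begin{gathered}
 \Var z=\hat\tau_\ell^2,\qquad \Cov(z,u_\mu)=A_\mu,\qquad \Var u_\mu=B_\mu,\\
 \Cov(z,u'_\mu)=A_\mu^\times,\qquad \Cov(u_\mu,u'_\mu)=B_\mu^\times.
\end{gathered}
\]
The pairs $(u_\mu,u'_\mu)$ are independent for different $\mu$, as they use disjoint columns of $W_\ell$. By induction on $\ell$, using the inequalities of Jensen and H\"older, every fixed moment of $h^\ell_j$ and $\psi_{\nu,j}$ is $O(1)$. So each of the five averages differs from its conditional mean by $O(n^{-1/2})$ in $L_2$. On the event $\hat\tau_\ell>0$, whose probability tends to one, (\ref{eq:hermite}) shows that these means are
\[
 \E_Z\,\sigma(\hat\tau_\ell Z)^2,\quad
 \frac Nn\,b_{q_\ell}(\hat\tau_\ell)\prod_{\mu\prec\nu}\frac{A_\mu}{\hat\tau_\ell},\quad
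 \frac Nn\prod_{\mu\prec\nu}B_\mu,\quad
 \frac Nn\,b_{q_\ell}(\hat\tau_\ell)\prod_{\mu\prec\nu}\frac{A^\times_\mu}{\hat\tau_\ell},\quad
 \frac Nn\prod_{\mu\prec\nu}B^\times_\mu.
\]
The claim follows by continuity. By the moment bounds, the convergence holds in $L_m$ for every finite $m$. It also holds with $x$ and $x'$ exchanged.

Finally, condition on everything except $W_{d+1}$. Then $(F,P,F',P')$ is a centred Gaussian vector. The covariances of $(F,P)$ and $(F',P')$ tend to $\alpha_d$, and the variances of $P$ and $P'$ tend to $\beta_d$. The covariances of $(F,P')$, $(F',P)$ and $(P,P')$ tend to $0$, and that of $(F,F')$ has bounded moments. Wick's formula gives
\[
 \E[FP]\to\alpha_d,\qquad\E[FPF'P']\to\alpha_d^2,\qquad\E[P^2]\to\beta_d,\qquad\E[P^2P'^2]\to\beta_d^2.
\]
These are the first and second moments, over the weights, of $\E_x[FP]$ and of $\|P\|_2^2$. Chebyshev's inequality finishes the proof.
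\end{proof}

\begin{proof}[Proof of lemma \ref{lem:spread}]
Fix a box $J$. Let $\Psi_{\nu,j}$ and $U_{\nu,i}$ be the coefficient tensors of $\psi_{\nu,j}$ and $u_{\nu,i}$, restricted to $J$ and viewed as $r_\nu\times c_\nu$ matrices. Let $k_\nu$ be the number of leaves under $\nu$, and put
\[
 R_\nu=\E\Big\|\frac1n\sum_{j\in I_\nu}\Psi_{\nu,j}\Psi_{\nu,j}^{\sf T}\Big\|^2,\qquad
 \tilde R_\nu=\E\Big\|\frac1n\sum_{j\in I_\nu}\Psi_{\nu,j}^{\sf T}\Psi_{\nu,j}\Big\|^2,\qquad
 Q_\nu=\E\|U_{\nu,i}\|_{S_4}^4.
\]
The matrix $U_{\nu,i}$ is a combination of the $\Psi_j=\Psi_{\nu,j}$ with $N(0,1/n)$ coefficients that are independent of each other and of the $\Psi_j$. By Wick's formula,
\[
 Q_\nu=R_\nu+\tilde R_\nu+n^{-2}\sum_{j,j'}\E\tr\big[(\Psi_j\Psi_{j'}^{\sf T})^2\big]\le R_\nu+2\tilde R_\nu,
\]
where we used $\tr(X^2)\le\|X\|^2$ and $\sum_{j,j'}\|\Psi_j\Psi_{j'}^{\sf T}\|^2=\|\sum_j\Psi_j^{\sf T}\Psi_j\|^2$. We claim that
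\begin{equation}\label{eq:moments}
 R_\nu=O(n^{-2k_\nu}r_\nu c_\nu^2),\qquad \tilde R_\nu=O(n^{-2k_\nu}r_\nu^2c_\nu),
\end{equation}
and hence $Q_\nu=O(n^{-2k_\nu}r_\nu c_\nu(r_\nu+c_\nu))$.

At a leaf of non-negative charge, $c_\nu=1$ and the nonzero $\Psi_j$ are the $r_\nu$ standard basis vectors. So $R_\nu=r_\nu/n^2$ and $\tilde R_\nu=r_\nu^2/n^2$. Negative charges are symmetric.

At an internal node, $\Psi_{\nu,j}=\bigotimes_{\mu\prec\nu}U_{\mu,j}$. The families $(U_{\mu,j})_j$ are independent for different $\mu$, because they use disjoint columns of every weight matrix. Therefore
\[
 R_\nu=n^{-2}\sum_{j,j'\in I_\nu}\prod_{\mu\prec\nu}\E\tr\big(U_{\mu,j}U_{\mu,j}^{\sf T}U_{\mu,j'}U_{\mu,j'}^{\sf T}\big)
 \le\prod_{\mu\prec\nu}R_\mu+\frac1n\prod_{\mu\prec\nu}Q_\mu.
\]
Here each expectation equals $Q_\mu$ if $j=j'$. It equals $R_\mu$ if $j\ne j'$, as one sees by conditioning on the matrices $\Psi_{\mu,\cdot}$. By (\ref{eq:aspect}) and lemma \ref{lem:charge}(a),
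\[
 \prod_{\mu\prec\nu}(r_\mu+c_\mu)=O(n^{1/2})\prod_{\mu\prec\nu}\min\{r_\mu,c_\mu\}\le O(n^{1/2})\min\{r_\nu,c_\nu\}.
\]
This proves (\ref{eq:moments}) for $R_\nu$, and transposition gives it for $\tilde R_\nu$.

At the root the charge is zero, so $r_\nu$ and $c_\nu$ are both of order $|J|^{1/2}$. Thus $\E\|\bP_J\|_{S_4}^2\le Q_{\rm root}^{1/2}=O(n^{-k}|J|^{3/4})$. The sum in the lemma has expectation $O(n^{-k}\sum_J|J|)=O(1)$, and Markov's inequality applies.
\end{proof}

\subsection{The Size of the Flat Weights}

Write $\Omega_r=\{\theta\in\mathbb{C}^k:\max_i|\im\theta_i|<r\}$, and let $\operatorname{avg}$ denote the average over $[0,2\pi]^k$.

\begin{lemma}\label{lem:strip}
Let $0<r\le1$ and $\lambda,Y\ge1$. Let $g$ be holomorphic on $\Omega_r$, $2\pi$-periodic in each variable and real on $\R^k$. Suppose that $|g|\le e^\lambda$ on $\Omega_r$ and $\operatorname{avg}|g|^p\le Y^p$, where $p\ge k$. Then $|g(\theta)-g(\theta')|<1$ whenever $\theta'$ is real and $\|\theta-\theta'\|_\infty<r^2/(500\lambda^2Y)$.
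\end{lemma}
\begin{proof}
Let $t=\max\{1,\max_{\R^k}|g|\}$. Apply the three lines theorem to $\zeta\mapsto g(\theta'+\zeta v)$, for real $\theta',v$ with $\|v\|_\infty=1$. At height $\eta\in[0,r)$ it gives the bound $t^{1-\eta/r}e^{\lambda\eta/r}$, so $|g|\le et$ on $\Omega_{r/\lambda}$. By Cauchy's estimate, $g$ is $(6\lambda t/r)$-Lipschitz for the maximum norm on $\Omega_{r/(2\lambda)}$.

If $t>1$, then $|g|\ge t/2$ on a real cube of side $r/(6\lambda)$. Hence
\[
 Y\ge\frac t2\Big(\frac r{12\pi\lambda}\Big)^{k/p}\ge\frac{tr}{76\lambda}.
\]
So $t\le76\lambda Y/r$, which also holds if $t=1$. The Lipschitz constant is therefore at most $456\lambda^2Y/r^2$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:tame}]
Put $M=n^{1/p}$, and let $y$ be an independent copy of $x$. Define $x(\theta)$ by replacing $x_j$ with $x_j\cos\theta_i+y_j\sin\theta_i$ for $j\in I_i$, $i\in[k]$, and keeping the other coordinates. For real $\theta$, $x(\theta)$ is standard Gaussian. Set
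\[
 g_j(\theta)=z_j(x(\theta))-\E z_j,\qquad Y=\Big(1+\sum_{j=0}^s\operatorname{avg}|g_j|^p\Big)^{1/p},
\]
\[
 L=\big((n+s)e^M\big)^d,\qquad \lambda=\log\big(L(\sqrt n+2\|x\|+2\|y\|)\big)\ge1.
\]
With norms taken over $(x,y)$, tameness gives $\|Y\|_p=O(n^{(C+1)/p})$. Also $\|\lambda\|_{8\kappa}=O(n^{1/p})$.

Fix $x$ and $y$, regard the output as layer $d$, and put $r_0=1$ and $r_\ell=r_{\ell-1}^2/(500\lambda^2Y)$. We show by induction on $\ell$ that, for $j$ in layer $\ell$, the function $g_j$ is holomorphic and bounded by $e^\lambda$ on $\Omega_{r_{\ell-1}}$, and $|\im g_j|<1$ on $\Omega_{r_\ell}$.

On $\Omega_{r_{\ell-1}}$ all earlier pre-activations lie in the strip $|\im\zeta|<1$, where the activations are holomorphic and $1$-Lipschitz. So $g_j$ is holomorphic there. Comparing layer by layer with the input $0$ gives
\[
 |z_j(x(\theta))-z_j(0)|\le L\|x(\theta)\|_\infty\le2L(\|x\|+\|y\|).
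\]
Likewise $|\E z_j-z_j(0)|\le L\sqrt n$, so $|g_j|\le e^\lambda$. Lemma \ref{lem:strip} with $\theta'=\operatorname{Re}\theta$ gives $|\im g_j|<1$ on $\Omega_{r_\ell}$, which completes the induction.

For the output, the same lemma gives $|g_0(\theta)-g_0(0)|<1$ on the polydisc of radius $r_d=(500\lambda^2Y)^{1-2^d}$. By Cauchy's estimate,
\[
 |\langle Df(x),y_{I_1}\otimes\cdots\otimes y_{I_k}\rangle|=|\partial_{\theta_1}\cdots\partial_{\theta_k}g_0(0)|\le r_d^{-k}\le(500\lambda^2Y)^\kappa.
\]
The mean square of the left side over $y$ is $\|Df(x)\|^2$. Since $p\ge4\kappa$, Cauchy--Schwarz gives
\[
 \big(\E\|Df(x)\|^2\big)^{1/2}\le500^\kappa\,\|\lambda\|_{8\kappa}^{2\kappa}\,\|Y\|_{4\kappa}^\kappa=O(n^{(C+3)\kappa/p})=O(n).\qedhere
\]
\end{proof}

\subsection{Depth, Width and Accuracy}

\begin{proof}[Proof of corollary \ref{cor:zero}]
Fix target weights of magnitude at most $1$ for which (\ref{eq:nocorr}) holds and $\|P\|_2^2\ge\beta_d/2$. Put $\hat P=P/\|P\|_2$. Every $f$ in the statement has $\|f-\hat P\|_2\ge\E_x[(\hat P-f)\hat P]=1-O(1/n)$.

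As $\sigma$ is not a polynomial, for each $q$ there is a real $t_q$ with $\sigma^{(q)}(t_q)\ne0$. As $\sigma^{(q+1)}$ is bounded, Taylor's theorem gives, for all $u\in\R^q$,
\[
 \frac1{(2\eta)^q\sigma^{(q)}(t_q)}\sum_{e\in\{\pm1\}^q}\Big(\prod_ie_i\Big)\sigma\big(t_q+\eta\langle e,u\rangle\big)=\prod_iu_i+O(\eta\|u\|^{q+1}).
\]
Replace each of the $O(n)$ products in (\ref{eq:witness}) by this expression, with $\eta=n^{-K}$, and divide the output by $\|P\|_2$. This gives a network $G$ of depth $d$ and size $O(n)$ with polynomially bounded weights.

By induction on the level, the exact and approximate intermediate values are bounded by $(n+\|x\|)^{O(1)}$ and differ by at most $\eta(n+\|x\|)^{O(1)}$, with exponents independent of $K$. For a large constant $K$, therefore, $\|G-\hat P\|_p=o(1)$ and all hidden pre-activations fluctuate by $o(1)$ in $L_p$. Gaussian hypercontractivity gives $\|\hat P\|_p\le(p-1)^{k/2}$. So $G$ is $p$-tame for large $n$.
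\end{proof}

\begin{proof}[Proof of corollary \ref{cor:width}]
Apply theorem \ref{th:main} with $C=6d$. Put $\delta=1/(3dp)$ and $L=n^{d\delta}=n^{1/(3p)}$. We process the hidden layers of $f$ from last to first. In each we keep some units, and replace the activation of every other unit by its tangent line at $z_j(0)$. All activations remain $1$-Lipschitz, so the map between any two layers remains $L$-Lipschitz.

Suppose the later layers have been processed, and $m-1$ of their units were kept. Let $z$ and $h$ be the pre-activation and output vectors of the current layer. After substituting out the later affine units, each later kept unit, and the output, reads one linear functional of $h$. So the output is an $L$-Lipschitz function of $\Pi h$, for an orthogonal projection $\Pi$ of rank at most $m$.

Keep unit $j$ if $\|\Pi e_j\|>n^{-3}$, where $e_j$ is the $j$th basis vector. Since $\sum_j\|\Pi e_j\|^2\le m$, at most $mn^6$ units are kept. Regular activations have second derivative at most $1$ in magnitude on $\R$. So linearising the other units changes the output by at most
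\[
 Ln^{-3}\|z(x)-z(0)\|^2\le L^3n^{-3}\|x\|^2,
\]
which has $L_2$ norm $O(1/n)$.

At the end, substitute out all affine units. The result is a network with skip connections, of depth $d-1$ and size at most $(1+n^6)^{d-1}\le n^{6d}$ for large $n$. Its weights are entries of products of the original matrices and diagonal contractions, so they are at most $L$ in magnitude. Its pre-activations are $L$-Lipschitz. It is therefore $p$-tame for large $n$, and it lies within $O(1/n)$ of $f$. The claim follows after halving $\epsilon$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:free}]
Work on the high probability event on which theorem \ref{th:orth} holds, all $\|W_\ell\|_{\rm op}\le3$, $\|\bP\|\le1$ and $|\E_x[FP]|\ge|\alpha_d|/2$.

\emph{Derivatives of the target.} For a vector-valued map $z$, let $\mathcal D_mz$ be the linear operator $v\mapsto\sum_jv_j\nabla^mz_j(x)$. We have $\|\mathcal D_m(Wz)\|_{\rm op}\le\|W\|_{\rm op}\|\mathcal D_mz\|_{\rm op}$. In the chain rule for $(\mathcal D_m\sigma(z))v$, the term of a partition $\pi$ of $[m]$ is, up to the order of its indices,
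\[
 \Big(\bigotimes_{B\in\pi}\mathcal D_{|B|}z\Big)\sum_jv_j\,\sigma^{(|\pi|)}(z_j)\,e_j^{\otimes|\pi|}.
\]
Its norm is at most $\sup|\sigma^{(|\pi|)}|\,\|v\|\prod_B\|\mathcal D_{|B|}z\|_{\rm op}$. By induction over the layers, there is a constant $K\ge1$ with $\|\nabla^mF(x)\|\le K$ for all $x$ and $1\le m\le k+1$.

\emph{A one-dimensional estimate.} Let $u$ be a polynomial of degree at most $M$ on each of at most $M$ intervals partitioning $\R$, and let $|\varphi''|\le K$. For $0<\eta\le1/(2K)$ we claim that
\begin{equation}\label{eq:oned}
 \Pr\big[\,|u(Z)-\varphi(Z)|\le\eta^4,\ |u'(Z)-\varphi'(Z)|>\eta\,\big]=O(M^2\eta).
\end{equation}
Cut $\R$ into segments of length $\eta^2$, and on each let $l$ be the tangent line to $\varphi$ at the left endpoint. On the event in (\ref{eq:oned}), $|u-l|\le(1+K)\eta^4$ and $|(u-l)'|>\eta/2$. The function $u-l$ has at most $M^2$ monotone polynomial pieces. On each, the set where both inequalities hold has length at most $4(1+K)\eta^3$. The maxima of the Gaussian density on the segments sum to $O(\eta^{-2})$, which proves (\ref{eq:oned}).

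\emph{Case (i).} The \emph{pattern} of $x$ records which piece each unit uses at $x$. Let $f^x$ be the network with polynomial activations obtained by freezing this pattern, so that $f^x(x)=f(x)$. All pre-activations of $f^x$, including its output, have degree at most $n^{Cd}$.

Consider an interval of a line on which the pattern of the earlier layers is constant. There, each pre-activation of the next layer is either constant or meets each breakpoint at most $n^{Cd}$ times. So that layer splits the interval into at most $3n^{C(d+2)}$ intervals, possibly single points. Every line thus has at most $M=(3n^{C(d+2)})^d$ intervals of constant pattern.

Put $\eta=n^{-k-1}M^{-2}$ and $\eta_i=\eta^{4^{k-i}}$ for $0\le i\le k$. Suppose for a contradiction that $\|f-F\|_2\le\eta\eta_0$. Fix $(j_1,\ldots,j_k)\in\prod_iI_i$ and define
\[
 \Delta_i(x)=(\partial_{j_1}\cdots\partial_{j_i}f^x)(x)-(\partial_{j_1}\cdots\partial_{j_i}F)(x).
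\]
Markov's inequality gives $\Pr[|\Delta_0|>\eta_0]\le\eta$. Applying (\ref{eq:oned}) along coordinate $j_i$, with the other coordinates fixed, gives
\[
 \Pr\big[\,|\Delta_{i-1}|\le\eta_{i-1},\ |\Delta_i|>\eta_i\,\big]=O(M^2\eta).
\]
So $\Pr[|\Delta_k|>\eta]=O(n^{-k-1})$. By a union bound over the at most $n^k$ tuples, $\|(Df^x)(x)-DF(x)\|\le1/n$ outside a set of inputs of probability $O(1/n)$.

Outside that set, theorem \ref{th:orth} applied to $f^x$ gives
\[
 |\langle DF(x),\bP\rangle|\le1/n+O(n^{-2})(K+1).
\]
On that set the same quantity is at most $K$. By (\ref{eq:parts}), $\E_x[FP]=O(1/n)$, a contradiction for large $n$. Since $\eta\eta_0=n^{-O(1)}$, this proves (i).

\emph{Case (ii).} Each listed activation is holomorphic with bounded derivative on a horizontal strip, and approaches an affine function exponentially fast at each end of $\R$. Use Taylor polynomials on intervals of small constant length, and the two asymptotes outside a range of length $O(\log(1/\xi))$. This approximates the activation uniformly to within $\xi$ by a piecewise polynomial with $O(\log(1/\xi))$ pieces and degree.

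Take $\xi=\exp(-n^{C+1})$ and replace every activation. The original activations are Lipschitz, so the output changes by at most $\xi\,(O(s)e^{n^C})^d\le e^{-n}$ for large $n$. Now apply case (i) with $C+2$ in place of $C$, and increase $C'$ by one.
\end{proof}

\end{document}
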